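\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Convex bandits with non-stationary ridge losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandit convex optimisation in dimension $d$ over $T$ rounds, when every loss is a ridge function $f_t(x)=g_t(\ip{x}{\theta_t})$. If the direction $\theta_t$ is constant, the minimax regret is of order $d\sqrt T$ (\textbf{Case a}). Lattimore (2021) asked whether this rate survives when the direction changes with time. We show that it does not. On the Euclidean ball, for long horizons and up to logarithmic factors, the minimax regret is (\textbf{b}) exactly $d^{5/4}\sqrt T$ for quadratic links $g_t$, (\textbf{c}) at least $d^{4/3}\sqrt T$ for convex links, already for i.i.d.\ losses, and (\textbf{d}) exactly $d^{3/2}\sqrt T$ for convex links if the adversary may react to past actions. The upper bound in (d) holds for all convex losses. Against such an adversary, a single hinge loss per round is therefore as hard as an arbitrary convex function.
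\end{abstract}

\section{Introduction}\label{sec:intro}

Bandit convex optimisation is a sequential game on a convex body $\K\subset\R^d$. In each of $T$ rounds, an adversary picks a convex loss $f_t:\K\to[0,1]$, a learner picks a point $x_t\in\K$, and the learner sees only the number $f_t(x_t)$. Her regret is the excess of her total loss over that of the best fixed point.

The problem goes back to \citet{kleinberg} and \citet{flaxman}. Regret of order $\sqrt T$ was obtained in dimension one by \citet{bdkp}, and with a polynomial dependence on $d$ by \citet{be} and \citet{ble}. Attention has since turned to the exponent of $d$. (Logarithmic factors are omitted throughout this introduction.) The best upper bound that we know of is $d^{5/2}\sqrt T$, due to \citet{lat20}. For linear losses the worst-case rate is $d\sqrt T$ \citep{dhk,bck}. This was also the best lower bound for convex losses until \citet{rh} raised it to $d^{4/3}\sqrt T$.

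Between linear and general convex losses lie the \textit{ridge functions} $f_t(x)=g_t(\ip{x}{\theta_t})$, which have a convex \textit{link} $g_t$ and a \textit{direction} $\theta_t$. They are the losses of a linear predictor on one example, such as the squared, absolute and hinge losses. \citet{lat21} proved that ridge losses are no harder than linear ones if the direction is the same in all rounds. Thompson sampling has since been analysed for a fixed direction as well \citep{bls,li}.

A fixed direction excludes adversarial linear bandits, and it excludes any prediction problem with more than one feature direction. \citet{lat21} asked whether the restriction can be lifted. He points out that an earlier version of his manuscript had claimed so, and that the argument breaks because an average of ridge functions need not be a ridge function. To our knowledge, nothing better than the lower bound $d\sqrt T$ and the upper bound $d^{5/2}\sqrt T$ was known for changing directions. We answer the question in the negative. Calling the known setting of a fixed direction \textbf{Case a)}, our results are as follows.

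\medskip
\noindent\textbf{Case b)} The directions change and the links are convex quadratic polynomials. We prove matching upper and lower bounds of order
$$d^{5/4}\sqrt T.$$
The lower bound uses i.i.d.\ squared losses. The upper bound allows the adversary to react to past actions.

\medskip
\noindent\textbf{Case c)} The directions change, the links are arbitrary convex functions, and the losses are fixed before the game. This is the exact model of the question in \citet{lat21}. We prove a lower bound of order
$$d^{4/3}\sqrt T,$$
using i.i.d.\ absolute losses.

\medskip
\noindent\textbf{Case d)} The directions change, the links are arbitrary convex functions, and the adversary may react to past actions. We prove matching upper and lower bounds of order
$$d^{3/2}\sqrt T.$$
The upper bound does not use the ridge structure, so in this case the structure is of no help to the learner.

\medskip
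All three lower bounds draw a small random ridge function in each round and add a random constant to it. The learner then effectively observes only the mean of the random function. For \textbf{Cases b)} and \textbf{c)}, this mean hides its minimiser in a narrow tube around an unknown subspace. The tube, and the idea of analysing it through posterior Fisher information, are due to \citet{rh}. Their losses are not ridge functions. We realise the tube as an average of ridge functions and give a short self-contained analysis.

\textbf{Case d)} needs two other ingredients. The first is an average of ridge functions that vanishes on a long segment, and yet agrees with a radial function up to third order in the coordinate along that segment. The second is a rule by which the adversary keeps the learner's posterior sub-Gaussian, at a cost in information comparable to what the learner has already gathered.

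Section~\ref{sec:setting} fixes the model and Section~\ref{sec:constr} builds the losses. The regret bounds are stated in Section~\ref{sec:regret}, specialised in Section~\ref{sec:conse} and discussed in Section~\ref{sec:disc}. The appendix contains the proofs.

\section{Setting}\label{sec:setting}

Write $\|\cdot\|$ for the Euclidean norm and $\B$ for the unit ball of $\R^d$. Let $T\ge2$, and let $\K$ be a compact convex set with $\B\subset\K\subset\kappa\B$. At time $t\in\{1,\dots,T\}$ the learner chooses $x_t\in\K$, as a function of her past observations and of a private random seed, and observes $f_t(x_t)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\begin{assumption}[Bounded convex losses]\label{as:convex}
Each $f_t:\K\to[0,1]$ is convex and $1$-Lipschitz.
\end{assumption}

\begin{assumption}[Ridge losses]\label{as:ridge}
For each $t$ there are a unit vector $\theta_t$ and a convex function $g_t$ such that $f_t(x)=g_t(\ip{x}{\theta_t})$ on $\K$.
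\end{assumption}

These are the assumptions of \citet{lat21}, except that $\theta_t$ may depend on $t$. The learner is told neither $g_t$ nor $\theta_t$.

\medskip
\noindent\textbf{The adversary.} An \textit{oblivious} adversary fixes $f_1,\dots,f_T$ before the game. An \textit{adaptive} adversary chooses $f_t$ as a function of $x_1,\dots,x_{t-1}$. Every oblivious adversary is also an adaptive one.

\medskip
\noindent\textbf{Goal: minimax regret.} The regret of a learner against an adversary is
\[
R_T=\max_{x\in\K}\ \E\sum_{t=1}^T\{f_t(x_t)-f_t(x)\},
\]
where the expectation is over the learner's seed. The minimax regret is the infimum over learners of the supremum of $R_T$ over a given class of adversaries.

\section{Construction of the losses}\label{sec:constr}

In this section $\K=\B$. We first describe an auxiliary model, and then the mean functions that we use in it.

\paragraph{Ridge mixtures and the Gaussian model.}
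A function $F:\B\to\R$ is a \textit{ridge mixture of size $\beta$} if $F(x)=\E h(x)$ for a random convex ridge function $h$ that is $\beta$-Lipschitz and satisfies $|h|\le\beta$ on $\B$. Euclidean norms of affine maps are ridge mixtures, and so are their squares (Proposition~\ref{prop:mix}).

In the \textit{Gaussian model}, the adversary draws a secret, which determines a comparator $x^*\in\B$. At time $t$ it selects a function $F_t$, depending on the secret and on $(x_s,Y_s)_{s<t}$. The learner observes
\[
Y_t=F_t(x_t)+\sigma\zeta_t,\qquad \sigma^2=\frac1{64\log T},
\]
where the $\zeta_t$ are independent standard normal variables. We write
\[
\tilde R_T=\E\sum_{t=1}^T\{F_t(x_t)-F_t(x^*)\},
\]
where the expectation is over all the randomness, including the secret. When the $F_t$ are ridge mixtures of small size, a lower bound on $\tilde R_T$ transfers to $R_T$ (Proposition~\ref{prop:red}).

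\paragraph{The hidden tube.}
Let $k=\lfloor d/2\rfloor$. For $x\in\B$, write $y$ for its first $k$ coordinates and $z$ for the next $k$. The secret consists of a matrix $W\in\R^{k\times k}$ with $\|W\|_\op\le1$ and a vector $y^*\in\R^k$ with $\|y^*\|\le1/2$. For $p\in\{1,2\}$, set $L=k^{1/(p+2)}$, $\epsilon=\sigma kL/\sqrt T$ and
\begin{equation}\label{eq:tube}
F_t(x)=F(x)=\epsilon N(x)^p,\qquad N(x)^2=L^2\|Wy-z\|^2+\|y\|^2-2\ip{y}{y^*}+1.
\end{equation}
The comparator is the minimiser $x^*=(y^*,Wy^*)$, padded with a zero if $d$ is odd. Points far from the graph of $W$ say little about $y^*$ in proportion to their regret, and locating the graph requires learning $k^2$ parameters.

\paragraph{The hidden valley.}
For $b\in(0,1)$ put $\ell_b=\log(1/b)$. Let $\alpha_b$ be the centred random variable with the two values $-b/2$ and $2\ell_b/b$. Then
\begin{equation}\label{eq:alpha}
\E\alpha_b=0,\qquad \E\alpha_b^2=\ell_b,\qquad \E|\alpha_b|\le b,\qquad |\alpha_b|\le 2(1+\ell_b)/b.
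\end{equation}
For $u\in\R$ and $\rho,s\ge0$ define
\begin{equation}\label{eq:G}
G(u,\rho)=\int_0^1\Big\{\E\sqrt{\rho^2+(b+\alpha_bu)^2}-b\Big\}\,db,\qquad
\Phi(s)=\int_0^1\Big\{\sqrt{s+b^2}-b\Big\}\,db.
\end{equation}
We use $u$ as the coordinate along a secret axis and $\rho$ as the distance to that axis. Each integrand is a cone whose apex lies on the axis, outside the segment $0<u<2$. Hence $G$ vanishes on this segment, which we call the valley.

A valley ordinarily reveals itself through a lack of curvature in the direction $u$, even far from the axis. Here the large value of $\alpha_b$ supplies rare, steep cones with apex just behind the origin. Their weight is chosen so that $G(u,\rho)$ and the radial function $\Phi(u^2+\rho^2)$ have the same second-order expansion at $u=0$, for every $\rho>0$.

Given a centre $m$ with $\|m\|\le1/2$ and a unit vector $\xi$, we direct the valley from $m$ to $\xi$ and tilt it slightly:
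\begin{equation}\label{eq:valley}
F_{m,\xi}(x)=\epsilon\{G(u,\rho)-\lambda u\},\qquad v=\frac{\xi-m}{\|\xi-m\|},\quad u=\ip{x-m}{v},\quad \rho=\|x-m-uv\|.
\end{equation}
In this construction $\lambda=\log^3(d)/d$ and $\epsilon=\sigma d\lambda^{-3/2}T^{-1/2}$.

\paragraph{Tracking the posterior.}
The secret $x^*$ is now uniform on the cube $\mathcal C=\{\pm d^{-1/2}\}^d$. The valley stays hidden only while the learner knows no direction that is well correlated with $x^*-m$. The adversary therefore moves $m$ to the posterior mean in every round. It also removes heavy tails from the posterior, by conditioning on further information about $x^*$.

For a distribution $\mu$ on $\mathcal C$, write $m(\mu)$ for its mean. Call a set $A\subset\mathcal C$ \textit{significant} for $\mu$ if
\begin{equation}\label{eq:sig}
0<\mu(A)<1\qquad\text{and}\qquad \log\frac{e}{\mu(A)}\le\frac d4\,\big\|m(\mu(\cdot\mid A))-m(\mu)\big\|^2.
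\end{equation}
The adversary is given in Algorithm~\ref{alg:adv}. Repeated conditioning of this kind is in the spirit of the density-restoring partitions of \citet{gpw} and of the measure decompositions of \citet{eldan}.

\begin{algorithm}[htbp]
\caption{The adaptive adversary, in the Gaussian model}\label{alg:adv}
\textbf{Initialisation:} let $\mu$ be uniform on $\mathcal C$, and draw $x^*\sim\mu$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item While $\mu$ has a significant set, take the first such set $A$ in a fixed order. Condition $\mu$ on $A$ if $x^*\in A$, and on $\mathcal C\setminus A$ otherwise.
\item Set $\mu_t=\mu$ and $m_t=m(\mu_t)$.
\item If $\|m_t\|>1/2$, play $F_t=0$.
\item Otherwise play $F_t=F_{m_t,x^*}$. After the round, multiply each $\mu(\xi)$ by\\ $\exp\{-(Y_t-F_{m_t,\xi}(x_t))^2/(2\sigma^2)\}$ and normalise.
\end{enumerate}
\end{algorithm}

\begin{remark}
The loop in the first step ends, since each pass strictly shrinks the support of $\mu$. The secret always remains in this support, so the algorithm is well defined for every real sequence $(Y_t)$.
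\end{remark}

\section{Regret Analysis}\label{sec:regret}

We begin with oblivious adversaries, for which we use the tube.

\begin{theorem}\label{th:obl}
There are absolute constants $c,d_0>0$ such that the following holds for $\K=\B$, $d\ge d_0$, $T\ge d^{15}$ and every learner.
\begin{enumerate}
\item[(i)] Some oblivious adversary satisfying Assumptions~\ref{as:convex} and~\ref{as:ridge}, with quadratic links, forces
\[R_T\ge c\,d^{5/4}\sqrt{T/\log T}.\]
\item[(ii)] Some oblivious adversary satisfying Assumptions~\ref{as:convex} and~\ref{as:ridge} forces
\[R_T\ge c\,d^{4/3}\sqrt{T/\log T}.\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:obl}. Taking $T=d^{15}$ shows that no bound of the form $d\sqrt T\,\mathrm{polylog}(dT)$ holds for changing directions. This answers the question of \citet{lat21}. With the valley, an adaptive adversary can force more.

\begin{theorem}\label{th:ad}
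There are absolute constants $c,d_0>0$ such that, for $\K=\B$, $d\ge d_0$, $T\ge d^{15}$ and every learner, some adaptive adversary satisfying Assumptions~\ref{as:convex} and~\ref{as:ridge} forces
\[R_T\ge c\,d^{3/2}\sqrt{\frac{T}{\log(T)\log^3(d)}}.\]
\end{theorem}

The proof is in Appendix~\ref{app:ad}. The upper bounds, proved in Appendix~\ref{app:upper}, hold on every convex body and do not need Assumption~\ref{as:ridge}.

\begin{theorem}\label{th:up}
Let $\B\subset\K\subset\kappa\B$, and consider adaptive adversaries satisfying Assumption~\ref{as:convex}.
\begin{enumerate}
\item[(i)] Some learner has $R_T\le Cd^{5/4}\sqrt T\log(\kappa T)$ against all such adversaries whose losses are polynomials of degree at most two.
\item[(ii)] Some learner has $R_T\le Cd^{3/2}\sqrt T\log^{3/2}(\kappa T)$ against all such adversaries.
\end{enumerate}
\end{theorem}

The proof uses minimax duality and the information ratio, following \citet{rvr}, \citet{bdkp} and \citet{lat20}. The learner keeps one exploration distribution for each dyadic level of the estimated gap, and uses it with a frequency inversely proportional to that level. Inverse-gap frequencies are a familiar device for finitely many arms, see \citet{al} and \citet{mcy}. For part (ii) the distributions are Gaussian, and we compare smoothed gradients and Hessians, as do the second-order methods of \citet{lg} and \citet{fokkema}.

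\paragraph{Optimality.} Up to logarithmic factors, Theorems~\ref{th:obl}(i) and~\ref{th:up}(i) match, and so do Theorems~\ref{th:ad} and~\ref{th:up}(ii). This determines the rates in \textbf{Cases b)} and \textbf{d)}. In \textbf{Case c)} we show that the exponent of $d$ lies between $4/3$ and $3/2$, and we do not determine it exactly.

\section{Consequences in several models}\label{sec:conse}

We now restate the bounds for three standard classes of losses on $\K=\B$, with $d\ge d_0$ and $T\ge d^{15}$. The proofs are in Appendix~\ref{app:cor}.

\subsection{Least squares and convex quadratics}

\begin{corollary}[Squared losses]\label{cor:sq}
Under Assumption~\ref{as:convex}, the minimax regret for losses of the form $c_t+(\ip{a_t}{x}-b_t)^2$ is $d^{5/4}\sqrt T$ up to logarithmic factors, against oblivious and against adaptive adversaries. The same is true for the class of all convex quadratic losses.
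\end{corollary}

\begin{remark}
A quadratic loss is linear in $O(d^2)$ features. Running a linear bandit algorithm \citep{bck} on a net of $\B$ gives $d^{3/2}\sqrt T$. Corollary~\ref{cor:sq} shows that this bound is loose by a factor $d^{1/4}$ when the losses are convex.
\end{remark}

\subsection{Absolute and hinge losses}

\begin{corollary}[Links with one kink]\label{cor:hinge}
Theorems~\ref{th:obl}(ii) and~\ref{th:ad} remain true if all losses must have the form $c_t+|\ip{a_t}{x}-b_t|$. They also remain true if all losses must have the form $c_t+\max\{\ip{a_t}{x}-b_t,0\}$.
\end{corollary}

In particular, assuming that the links are monotone does not restore the rate $d\sqrt T$.

\subsection{General convex losses}

\begin{corollary}[Convex losses]\label{cor:cvx}
Under Assumption~\ref{as:convex} alone, the minimax regret against adaptive adversaries is $d^{3/2}\sqrt T$ up to logarithmic factors.
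\end{corollary}

\begin{remark}
The lower bound of \citet{rh} concerns a single convex function observed in noise. Theorem~\ref{th:ad} has a larger exponent and a smaller class of losses, but it uses a stronger adversary. It does not improve their exponent in the stochastic model.
\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{The role of averaging.} When the direction is fixed, averages of the losses are again ridge functions. When it changes, the learner faces the whole convex hull of the class. For quadratic links this hull consists of convex quadratics, and for general links it contains the valley~\eqref{eq:G}. In both cases it is rich enough to make an upper bound that ignores the ridge structure tight.

\paragraph{Oblivious adversaries and general links.} Algorithm~\ref{alg:adv} needs the learner's actions in order to compute her posterior. Without recentring, a learner who has found a direction slightly correlated with the valley obtains a stronger signal by querying it. We do not know whether an oblivious adversary can prevent this with ridge losses. The exact exponent in \textbf{Case c)} thus remains open.

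\paragraph{Horizon and computation.} The condition $T\ge d^{15}$ comes only from the transfer in Proposition~\ref{prop:red}, and we have not optimised it. The learners of Theorem~\ref{th:up} are obtained by duality, and we make no claim about their running time.

\appendix

\section{From the Gaussian model to ridge losses}\label{app:red}

\begin{proposition}\label{prop:mix}
\begin{enumerate}
\item[(i)] An affine function $l$ is a ridge mixture of size $\sup_\B|l|$.
\item[(ii)] Let $A:\R^d\to\R^n$ be affine, with $\|A(x)\|\le S$ on $\B$. Then $\|A(\cdot)\|$ is a mixture of size $\sqrt{3n}\,S$ of absolute values of affine functions, and $\|A(\cdot)\|^2$ is a mixture of size $2nS^2$ of squares of affine functions.
\item[(iii)] Let $\nu$ be a finite measure and $(F_a)$ a measurable family of ridge mixtures of sizes $\beta_a$. If $\beta=\int\beta_a\,\nu(da)<\infty$, then $\int F_a\,\nu(da)$ is a ridge mixture of size $\beta$.
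\end{enumerate}
\end{proposition}

\begin{proof}
The Lipschitz constant of an affine function $l$ is at most $\sup_\B|l|$, which gives (i). For (ii), let $\omega$ be uniform on the unit sphere of $\R^n$. Since $\E\omega_1^2=1/n$ and $\E\omega_1^4\le3/n^2$, H\"older's inequality gives $\E|\omega_1|\ge(3n)^{-1/2}$. Take $h=|\ip{\omega}{A(\cdot)}|/\E|\omega_1|$ for the norm and $h=n\ip{\omega}{A(\cdot)}^2$ for its square. For (iii), draw $a$ from $\beta_a\nu(da)/\beta$, draw $h$ from the mixture representing $F_a$, and multiply it by $\beta/\beta_a$.
\end{proof}

\begin{proposition}\label{prop:red}
Let $1\le D\le\sqrt T/2$. Suppose that an adversary in the Gaussian model plays only ridge mixtures of size $\beta=\sigma D/\sqrt T$, and forces $\tilde R_T\ge\underline R$ for every learner. Then, for every learner, some adaptive adversary satisfying Assumptions~\ref{as:convex} and~\ref{as:ridge} forces
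\[R_T\ge\underline R-12\sigma D^3.\]
Each of its losses is a constant plus one of the functions $h$ appearing in the mixtures. If the $F_t$ depend on the secret alone, this adversary is oblivious.
\end{proposition}

\begin{proof}
Consider the following randomised adversary. It draws the secret and runs the Gaussian adversary. At time $t$ it uses fresh randomness to draw a ridge function $h_t$ with mean $F_t$, and plays
\[
f_t=\tfrac12+\mathrm{clip}(\sigma\zeta_t)+h_t,
\]
where clip is the projection onto $[-1/4,1/4]$. It then reports $Y_t=f_t(x_t)-1/2$ to the Gaussian adversary. Since $\beta\le\sigma/2\le1/4$, both assumptions hold. Given the past and the secret, $h_t$ is independent of $x_t$. Hence the expected regret against $x^*$ is the expectation of
\[
Q=\sum_{t=1}^T\{F_t(x_t)-F_t(x^*)\},\qquad |Q|\le2\beta T.
\]

Run the same learner in the Gaussian model by feeding her $Y_t+1/2$, with her rule extended arbitrarily outside $[0,1]$. In both models $Q$ is the same function of the secret, the seed and $(Y_t)_{t\le T}$. We bound the total variation distance between the two laws of these variables.

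Removing the clipping changes the law by at most $2Te^{-1/(32\sigma^2)}=2/T$. Without clipping, and given the secret, the seed and the past, $Y_t=F_t(x_t)+H+\sigma\zeta_t$. Here $H=h_t(x_t)-F_t(x_t)$ is centred, $|H|\le2\beta\le\sigma$ and $\E H^2\le\beta^2$. Let $H'$ be an independent copy of $H$. The $\chi^2$ divergence of this conditional law from $\mathcal N(F_t(x_t),\sigma^2)$ equals
\[
\E e^{HH'/\sigma^2}-1\le\E(HH')^2/\sigma^4\le\beta^4/\sigma^4,
\]
because $e^a\le1+a+a^2$ for $|a|\le1$. This also bounds the Kullback--Leibler divergence. By the chain rule and Pinsker's inequality, the total variation distance between the two models is at most $\sqrt T\beta^2/\sigma^2+2/T$. The two expectations of $Q$ therefore differ by at most
\[
4\beta T\big(D^2/\sqrt T+2/T\big)\le12\sigma D^3.
\]
Finally, fix the adversary's randomness at a value for which the conditional expected regret against $x^*$ is at least its mean. This fixes $x^*$ and leaves a deterministic adversary of the required type.
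\end{proof}

\section{Proof of Theorem~\ref{th:obl}}\label{app:obl}

We work in the Gaussian model with the function~\eqref{eq:tube}, taking $p=2$ for part (i) and $p=1$ for part (ii). We assume $k\ge4$. Section~\ref{app:prior} introduces the prior, Section~\ref{app:fisher} controls the growth of the posterior Fisher information, and Section~\ref{app:obl-end} concludes.

\subsection{The prior and the instantaneous regret}\label{app:prior}

Let $W$ and $y^*$ be independent, with densities
\[
\varphi_1(W)\propto(1-\|W\|_\op)_+^2\,e^{-32k\|W\|_F^2},\qquad
\varphi_2(y^*)\propto(1-2\|y^*\|)_+^2\,e^{-32k\|y^*\|^2}.
\]
Both densities are Lipschitz and compactly supported. Under the Gaussian factors alone, the entries have variance $1/(64k)$, so $\E\|W\|_\op\le1/4$ and $\E\|y^*\|\le1/8$. By Jensen's inequality, each squared cut-off then has Gaussian mean at least $9/16$. The operator norm is $1$-Lipschitz for the Frobenius norm, and so
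\begin{equation}\label{eq:prior}
\E\|\nabla\log\varphi_1\|_F^2\le\tfrac{16}9(128k^3+8),\qquad
\E\|\nabla\log\varphi_2\|^2\le\tfrac{16}9(128k^2+32).
\end{equation}

Write $X=Wy-z$. The function $N$ is the norm of the affine map
\begin{equation}\label{eq:affine}
x\mapsto\big(LX,\ y-y^*,\ \sqrt{1-\|y^*\|^2}\big)\in\R^{2k+1}.
\end{equation}
On $\B$ we have $\|X\|^2\le2$ and
\begin{equation}\label{eq:Nbounds}
L^2\|X\|^2+3/4\le N^2\le L^2\|X\|^2+3\le9L^2.
\end{equation}
Let $\delta(x)=N(x)^p-N(x^*)^p$. We have $N(x)^2-N(x^*)^2=L^2\|X\|^2+\|y-y^*\|^2$ and $N(x^*)\le1$. Hence
\begin{equation}\label{eq:inst}
\delta\ge L^2\|X\|^2\ \text{ if }p=2,\qquad \delta\ge\frac{L\|X\|^2}4\ \text{ if }p=1,\qquad \delta\ge\frac{\|y-y^*\|^2}3\ \text{ in both cases}.
\end{equation}
For the last bound with $p=1$, drop the term $L^2\|X\|^2$ from $N^2$ and use $\sqrt3+1\le3$.

\subsection{Growth of the posterior Fisher information}\label{app:fisher}

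Let $\E_t$ denote expectation given the learner's seed and $Y_1,\dots,Y_t$. The posterior density of $(W,y^*)$ is the prior multiplied by a smooth positive likelihood. It is therefore Lipschitz and compactly supported, and integration by parts produces no boundary term.

Let $S_t\in\R^{k\times k}$ and $s_t\in\R^k$ be the gradients of the logarithm of this density with respect to $W$ and $y^*$, evaluated at the true secret. Write $y_t,X_t,N_t,\delta_t$ for the values of $y,X,N,\delta$ at $x_t$. Differentiating~\eqref{eq:tube} gives
\begin{equation}\label{eq:score}
S_t=S_{t-1}+\frac{\epsilon p\,\zeta_t}{\sigma}N_t^{p-2}L^2X_ty_t^\top,\qquad
s_t=s_{t-1}-\frac{\epsilon p\,\zeta_t}{\sigma}N_t^{p-2}y_t.
\end{equation}
Define
\[
V_t=I+\E_t\big[k^{-2}S_t^\top S_t+k^{-1}s_ts_t^\top\big],\qquad q_t=y_t^\top V_{t-1}^{-1}y_t.
\]
By~\eqref{eq:prior}, $\log\det V_0\le\tr V_0\le Ck$.

\begin{proposition}\label{prop:cr}
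For every $t$,
\[
q_t\le\E_{t-1}\|X_t\|^2,\qquad q_t\,\E_{t-1}N_t^{-2}\le\frac4{L^2},\qquad \E_{t-1}\|y_t-y^*\|^2\ge(\det V_{t-1})^{-1/k}.
\]
\end{proposition}

\begin{proof}
These are conditional forms of the Cram\'er--Rao and Hardy inequalities. For the first two we may assume $y_t\ne0$. Let $w=V_{t-1}^{-1}y_t$, so that $\E_{t-1}\|S_{t-1}w\|^2\le k^2w^\top V_{t-1}w=k^2q_t$. For a smooth vector field $\phi$ on $\R^k$, integration by parts in the entries of $W$ gives
\[
\E_{t-1}\ip{\phi(X_t)}{S_{t-1}w}=-\ip{y_t}{w}\,\E_{t-1}\dv\phi(X_t)=-q_t\,\E_{t-1}\dv\phi(X_t).
\]
By the Cauchy--Schwarz inequality,
\[
q_t\{\E_{t-1}\dv\phi(X_t)\}^2\le k^2\,\E_{t-1}\|\phi(X_t)\|^2.
\]
The choice $\phi(X)=X$ gives the first claim. Next take $\phi(X)=\psi(X)X$ with $\psi(X)=\{\|X\|^2+3/(4L^2)\}^{-1}$. Then $\dv\phi\ge(k-2)\psi$ and $\|\phi\|^2\le\psi$, so
\[
q_t\,\E_{t-1}\psi(X_t)\le k^2/(k-2)^2\le4.
\]
The second claim follows, since $N^{-2}\le\psi(X)/L^2$ by~\eqref{eq:Nbounds}.

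For the third claim, integration by parts in $y^*$ gives $\E_{t-1}\ip{y_t-y^*}{V_{t-1}^{-1/2}s_{t-1}}=\tr V_{t-1}^{-1/2}$. Moreover $\E_{t-1}\|V_{t-1}^{-1/2}s_{t-1}\|^2\le k^2$, because $\E_{t-1}s_{t-1}s_{t-1}^\top\preceq kV_{t-1}$. The Cauchy--Schwarz and arithmetic--geometric mean inequalities now give
\[
\E_{t-1}\|y_t-y^*\|^2\ge\big(k^{-1}\tr V_{t-1}^{-1/2}\big)^2\ge(\det V_{t-1})^{-1/k}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:logdet}
For every $t$, $\ \E\log\det V_t\le\E\log\det V_{t-1}+12k(1+\E\delta_t)/T$.
\end{proposition}

\begin{proof}
The variable $\zeta_t$ is independent of the secret and of the past. By~\eqref{eq:score} and $\epsilon^2/\sigma^2=k^2L^2/T$,
\[
\E_{t-1}V_t=V_{t-1}+a_ty_ty_t^\top,\qquad
a_t=\frac{p^2L^2}{T}\,\E_{t-1}\big[N_t^{2p-4}(L^4\|X_t\|^2+k)\big].
\]
Since $\log\det$ is concave, $\E_{t-1}\log\det V_t\le\log\det V_{t-1}+a_tq_t$. We bound $a_tq_t$ using Proposition~\ref{prop:cr} and~\eqref{eq:inst}.

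\medskip
\noindent\textbf{Case 1.} If $p=2$, then $L^4=k$ and $\|X_t\|^2\le2$. Hence
\[
a_tq_t\le\frac{12k}TL^2q_t\le\frac{12k}T\,\E_{t-1}\delta_t.
\]

\noindent\textbf{Case 2.} If $p=1$, then $L^3=k$ and $L^2\|X_t\|^2\le N_t^2$. Hence
\[
a_tq_t\le\frac1T\big(L^4q_t+kL^2q_t\,\E_{t-1}N_t^{-2}\big)\le\frac{4k}T(\E_{t-1}\delta_t+1).\qedhere
\]
\end{proof}

\subsection{Completion}\label{app:obl-end}

We have $\tilde R_T=\epsilon\sum_t\E\delta_t$, with every $\delta_t\ge0$. Suppose that $\tilde R_T\le\epsilon T$. Proposition~\ref{prop:logdet} then gives $\E\log\det V_t\le Ck$ for all $t\le T$. By Proposition~\ref{prop:cr} and Jensen's inequality, $\E\|y_t-y^*\|^2\ge e^{-C}$ for all $t$. By~\eqref{eq:inst}, $\tilde R_T\ge e^{-C}\epsilon T/3$. So in every case
\[
\tilde R_T\ge c\,\epsilon T=c\,\sigma k^{1+1/(p+2)}\sqrt T.
\]

By~\eqref{eq:affine}, \eqref{eq:Nbounds} and Proposition~\ref{prop:mix}(ii), $F$ is a mixture of squares of size $C\epsilon kL^2$ when $p=2$, and a mixture of absolute values of size $C\epsilon\sqrt kL$ when $p=1$. Proposition~\ref{prop:red} thus applies with $D=Cd^{11/4}$ in both cases. Its error term is at most $C\sigma d^{33/4}$. For $T\ge d^{15}$, the lower bound above is at least $c\sigma d^{35/4}$. The error is therefore at most half of the lower bound once $d_0$ is large enough, which proves both parts. \qed

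\section{Proof of Theorem~\ref{th:ad}}\label{app:ad}

We analyse Algorithm~\ref{alg:adv} in the Gaussian model, with $d\ge3$. Section~\ref{app:radial} shows that the valley is almost radial. Section~\ref{app:post} shows that the posterior remains sub-Gaussian and that its mean moves slowly. Section~\ref{app:round} compares regret and information in one round, and Section~\ref{app:ad-end} concludes.

\subsection{The valley is almost radial}\label{app:radial}

\begin{proposition}\label{prop:radial}
The functions in~\eqref{eq:G} satisfy the following.
\begin{enumerate}
\item[(i)] $G(u,0)=0$ for $u\in[0,2]$, and $\Phi(s)\ge s/5$ for $s\in[0,4]$.
\item[(ii)] If $r=\sqrt{u^2+\rho^2}\in(0,2]$ and $\gamma=|u|/r$, then
\[
|G(u,\rho)-\Phi(r^2)|\le C\log^3(d)\,r\,(\gamma^3+\gamma^2/d).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\in[0,2]$ we have $b+\alpha_bu\ge0$, so $\E|b+\alpha_bu|=b$ and $G(u,0)=0$. For $s>0$,
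\begin{equation}\label{eq:Phi}
\Phi'(s)=\frac12\int_0^1\frac{db}{\sqrt{s+b^2}},\qquad
|\Phi''(s)|\le\frac14\int_0^\infty\frac{db}{(s+b^2)^{3/2}}=\frac1{4s}.
\end{equation}
Thus $\Phi'\ge1/(2\sqrt5)\ge1/5$ on $(0,4]$, and $\Phi(0)=0$. This proves (i). We prove (ii) in three steps.

\medskip
\noindent\textbf{Step 1.} By Jensen's inequality, the triangle inequality and~\eqref{eq:alpha}, $0\le G(u,\rho)\le\rho+|u|\le2r$. Also $0\le\Phi(r^2)\le r$. This gives (ii) when $\gamma>1/2$. From now on $\gamma\le1/2$, so that $\rho\ge r/2$.

\medskip
\noindent\textbf{Step 2.} Let $\chi(w)=\sqrt{\rho^2+w^2}$. Then $\chi'(w)=w/\chi(w)$, $\ 0\le\chi''\le1/\rho$ and $|\chi'''|\le1/\rho^2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\Big|\chi(b+h)-\chi(b)-h\chi'(b)-\frac{h^2}2\chi''(b)\Big|\le\frac{h^2}{2\rho}\min\Big\{1,\frac{|h|}\rho\Big\}.
\end{equation}
Put $h=\alpha_bu$, take expectations and integrate over $b$. The first-order term vanishes because $\E\alpha_b=0$. For the second-order term we use $\E\alpha_b^2=\ell_b$ and integrate by parts:
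\[
\frac12\int_0^1\ell_b\,\chi''(b)\,db=\frac12\int_0^1\frac{\chi'(b)}b\,db=\frac12\int_0^1\frac{db}{\chi(b)}=\Phi'(\rho^2).
\]
Therefore, by~\eqref{eq:alpha} and~\eqref{eq:taylor},
\begin{equation}\label{eq:rem}
|G(u,\rho)-\Phi(\rho^2)-u^2\Phi'(\rho^2)|\le\frac{u^2}{2\rho}\int_0^1\ell_b\min\Big\{1,\frac{2(1+\ell_b)|u|}{b\rho}\Big\}\,db.
\end{equation}

\medskip
\noindent\textbf{Step 3.} Splitting the integral in~\eqref{eq:rem} at $b=1/d$ bounds it by
\[
\frac{1+\log d}d+\frac{|u|}\rho\Big(\log^2d+\frac23\log^3d\Big)\le2\log^3(d)\Big(\frac1d+2\gamma\Big).
\]
The factor in front of the integral is at most $r\gamma^2$. Finally, by~\eqref{eq:Phi},
\[
|\Phi(\rho^2+u^2)-\Phi(\rho^2)-u^2\Phi'(\rho^2)|\le\frac{u^4}{8\rho^2}\le r\gamma^3.
\]
Adding the two errors proves (ii).
\end{proof}

\subsection{Control of the posterior}\label{app:post}

Let $\mathcal G_t$ be generated by the learner's seed, by $Y_1,\dots,Y_{t-1}$, and by all the indicators $\mathbf 1\{x^*\in A\}$ that Algorithm~\ref{alg:adv} has used up to and including the first step of round $t$. Then $x_t$ is $\mathcal G_t$-measurable. By Bayes' rule, $\mu_t$ is the law of $x^*$ given $\mathcal G_t$. Let $I_t$ be the mutual information between $x^*$ and $Y_t$ under the conditional law given $\mathcal G_t$.

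\begin{proposition}\label{prop:post}
For every $t$, the following holds.
\begin{enumerate}
\item[(i)] For every unit vector $a$ and every $s>0$, $\ \mu_t\{\xi:|\ip{a}{\xi-m_t}|\ge s/\sqrt d\}\le2e^{1-s^2/4}$.
\item[(ii)] $\E\|m_t\|^2\le\frac4d\sum_{i<t}\E I_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $A=\{\xi:\ip{a}{\xi-m_t}\ge s/\sqrt d\}$ and suppose that $\mu_t(A)>0$. We have $\mu_t(A)<1$ because $m_t$ is the mean. Conditioning on $A$ moves the mean by at least $s/\sqrt d$. Since $A$ is not significant for $\mu_t$, it follows that $\log(e/\mu_t(A))>s^2/4$. The same argument applies to $-a$.

For (ii), let $U$ be the uniform law on $\mathcal C$, and define the potential
\[
P(\mu)=\KL(\mu\|U)-\frac d4\|m(\mu)\|^2.
\]
For all $a\in\R^d$ we have $\log\E_{\xi\sim U}e^{\ip{a}{\xi}}\le\|a\|^2/(2d)$. The variational formula for $\KL$, with $a=d\,m(\mu)$, gives $\KL(\mu\|U)\ge d\|m(\mu)\|^2/2$. Hence
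\begin{equation}\label{eq:pot}
P(\mu)\ge\frac d4\|m(\mu)\|^2,\qquad P(U)=0.
\end{equation}

Consider a Bayesian update from $\mu$ to $\mu'$. In conditional expectation, it increases $\KL(\cdot\|U)$ by the mutual information between $x^*$ and the new variable. It increases $\|m(\cdot)\|^2$ by the expectation of $\|m(\mu')-m(\mu)\|^2$. Observing $Y_i$ therefore increases $P$ by at most $I_i$ in conditional expectation.

Now consider the indicator of a significant set $A$. Its mutual information with $x^*$ is its entropy, which is at most $\mu(A)\log(e/\mu(A))$. The expected increase of $\|m(\cdot)\|^2$ is at least $\mu(A)\|m(\mu(\cdot\mid A))-m(\mu)\|^2$. By~\eqref{eq:sig}, this update does not increase $P$ in conditional expectation. There are fewer than $2^d$ such updates in total. It follows that $\E P(\mu_t)\le\sum_{i<t}\E I_i$, and~\eqref{eq:pot} gives the claim.
\end{proof}

\subsection{Regret and information in one round}\label{app:round}

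Call round $t$ \textit{active} if $\|m_t\|\le1/2$, and let $\Delta_t=\E[F_t(x_t)-F_t(x^*)\mid\mathcal G_t]$. In an inactive round, $\Delta_t=I_t=0$.

\begin{proposition}\label{prop:round}
There is an absolute constant $C_1$ such that, for $d$ large enough and in every active round,
\[
\Delta_t\ge\frac{\epsilon\lambda}4\qquad\text{and}\qquad I_t\le\frac{C_1\epsilon\lambda^2}{d\sigma^2}\,\Delta_t.
\]
\end{proposition}

\begin{proof}
All expectations in this proof are conditional on $\mathcal G_t$. Since $\|x^*\|=1$, we have $1/2\le\|x^*-m_t\|\le3/2$. By Proposition~\ref{prop:radial}(i),
\[
F_t(x^*)=-\epsilon\lambda\|x^*-m_t\|\le-\epsilon\lambda/2.
\]
Let $r=\|x_t-m_t\|\le3/2$ and $E=F_t(x_t)/\epsilon-\Phi(r^2)$. We claim that
\begin{equation}\label{eq:dev}
\E E^2\le C\lambda^2r^2/d.
\end{equation}
If $r=0$, then $E=0$. Otherwise let $a=(x_t-m_t)/r$. In the notation of~\eqref{eq:valley},
\[
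\gamma=|u|/r=|\ip{a}{v}|\le2|\ip{a}{x^*-m_t}|.
\]
By Proposition~\ref{prop:post}(i), $\E\gamma^{2j}\le Cd^{-j}$ for $j=1,2,3$. By Proposition~\ref{prop:radial}(ii) and $\log^3(d)=\lambda d$,
\[
|E|\le C\lambda r\,(d\gamma^3+\gamma^2+\gamma).
\]
This proves~\eqref{eq:dev}. Consequently, for $d$ large enough,
\[
\Delta_t\ge\epsilon\Big(\frac{r^2}5-\frac{C\lambda r}{\sqrt d}+\frac\lambda2\Big)\ge\epsilon\Big(\frac{r^2}5+\frac\lambda4\Big).
\]
The mutual information $I_t$ is at most the expected divergence of the law of $Y_t$ given $x^*$ from any fixed law. Taking $\mathcal N(\epsilon\Phi(r^2),\sigma^2)$ as the fixed law gives
\[
I_t\le\frac{\epsilon^2\,\E E^2}{2\sigma^2}\le\frac{C\epsilon^2\lambda^2r^2}{d\sigma^2}.
\]
It remains to use $\epsilon r^2\le5\Delta_t$.
\end{proof}

\subsection{Completion}\label{app:ad-end}

We have $\tilde R_T=\sum_t\E\Delta_t$, with every $\Delta_t\ge0$. By Propositions~\ref{prop:post}(ii) and~\ref{prop:round}, for all $t\le T$,
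\[
\E\|m_t\|^2\le\frac{4C_1\epsilon\lambda^2}{d^2\sigma^2}\,\tilde R_T.
\]
If the right-hand side is at most $1/8$, then by Markov's inequality each round is active with probability at least $1/2$. In that case $\tilde R_T\ge\epsilon\lambda T/8$. With $\epsilon=\sigma d\lambda^{-3/2}T^{-1/2}$, we obtain
\[
\tilde R_T\ge\min\Big\{\frac{\epsilon\lambda T}8,\ \frac{d^2\sigma^2}{32C_1\epsilon\lambda^2}\Big\}\ge c\,\sigma d\sqrt{T/\lambda}=\frac{c\,\sigma d^{3/2}\sqrt T}{\log^{3/2}d}.
\]

It remains to bound the size of $F_{m,\xi}$. For fixed $b$ and $\alpha_b$, the function $\sqrt{\rho^2+(b+\alpha_bu)^2}$ is the norm of an affine map from $\R^d$ to $\R^{d+1}$, and it is at most $3+2|\alpha_b|$ on $\B$. By Proposition~\ref{prop:mix} and~\eqref{eq:alpha}, $F_{m,\xi}$ is a ridge mixture of size $C\epsilon\sqrt d$. Proposition~\ref{prop:red} thus applies with $D=Cd^3/\log^{9/2}d$, and its error term is at most $C\sigma d^9/\log^{27/2}d$. For $T\ge d^{15}$, the lower bound above is at least $c\sigma d^9/\log^{3/2}d$. The error is at most half of the lower bound once $d_0$ is large enough. \qed

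\section{Proof of Theorem~\ref{th:up}}\label{app:upper}

Section~\ref{app:levels} reduces the theorem to the construction of one exploration distribution per level. Sections~\ref{app:quad} and~\ref{app:cvx} construct these distributions for quadratic and for convex losses. We write $f_*=\min_\K f$, $\ \pi(f)=\int f\,d\pi$ and $\|f\|_\pi^2=\int f^2d\pi$.

\subsection{From dyadic levels to regret}\label{app:levels}

Let $\Psi\ge1$ and $\epsilon_0=\sqrt{\Psi d/T}$. We assume $\epsilon_0\le1$, since otherwise the bound below is trivial. Let $\epsilon_j=2^j\epsilon_0$, and let $J$ be the first index with $\epsilon_J\ge1$. Then $J\le\log_2T$ and $\epsilon_J\le2$.

\begin{proposition}\label{prop:levels}
Let $\mathcal F$ be a convex set of functions satisfying Assumption~\ref{as:convex}. Suppose that for each $\bar f\in\mathcal F$ there are distributions $\pi_0,\dots,\pi_J$ on $\K$ with the following properties.
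\begin{enumerate}
\item[(a)] $\pi_j(\bar f)\le\bar f_*+\epsilon_j$ for all $j$.
\item[(b)] If $f\in\mathcal F$ and $\Delta=\bar f_*-f_*>7\epsilon_0$, then $\|f-\bar f\|_{\pi_j}^2\ge\epsilon_j\Delta/\Psi$ for some $j$.
\end{enumerate}
Then some learner has $R_T\le C\sqrt{\Psi dT}\log(\kappa T)$ against all adaptive adversaries with losses in $\mathcal F$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Fix $\bar f$, and let $\pi=\sum_jw_j\pi_j$ with weights $w_j\propto2^{-j}$ summing to one. Then $2^{-j-1}\le w_j\le2^{-j}$. Let $f\in\mathcal F$ and $g=f-\bar f$. By (a) and (b),
\[
\pi(\bar f)-\bar f_*\le(J+1)\epsilon_0,\qquad \bar f_*-f_*\le7\epsilon_0+2\Psi\|g\|_\pi^2/\epsilon_0.
\]
Also $\pi(g)\le\epsilon_0+\|g\|_\pi^2/\epsilon_0$. Adding the three bounds gives $\pi(f)-f_*\le(J+9)\epsilon_0+3\Psi\|g\|_\pi^2/\epsilon_0$.

Let $\mathcal X\subset\K$ be a $(1/T)$-net with $|\mathcal X|\le(3\kappa T)^d$, and let $\pi'$ be the image of $\pi$ under rounding to $\mathcal X$. Then $\pi'(f)\le\pi(f)+1/T$ and $\|g\|_\pi^2\le2\|g\|_{\pi'}^2+8/T^2$. Since $\Psi/\epsilon_0\le T$, for all $f\in\mathcal F$,
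\begin{equation}\label{eq:ratio}
\pi'(f)-f_*\le(J+9)\epsilon_0+\frac{25}T+\frac{6\Psi}{\epsilon_0}\|f-\bar f\|_{\pi'}^2.
\end{equation}

\medskip
\noindent\textbf{Step 2.} Restrict the actions and the comparator to $\mathcal X$. Restricting the comparator changes the regret by at most $1$. Let the learner retain from round $t$ only a Bernoulli variable $B_t$ with mean $f_t(x_t)$. She then has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on pairs consisting of an adaptive adversary and a comparator $x^*\in\mathcal X$.

Fix such a prior, and let $\mathcal H_t=(x_i,B_i)_{i<t}$. The functions $\bar f_t=\E[f_t\mid\mathcal H_t]$ and $\hat f_t=\E[f_t\mid\mathcal H_t,x^*]$ belong to $\mathcal F$. The learner draws $x_t$ from the distribution $\pi'_t$ that Step~1 associates with $\bar f_t$. Her expected regret in round $t$ is
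\[
\E[\pi_t'(\hat f_t)-\hat f_t(x^*)]\le\E[\pi_t'(\hat f_t)-(\hat f_t)_*].
\]
By Pinsker's inequality, $2\,\E\|\hat f_t-\bar f_t\|_{\pi'_t}^2\le I(x^*;x_t,B_t\mid\mathcal H_t)$. By the chain rule, these informations sum to at most $\log|\mathcal X|$. With~\eqref{eq:ratio}, the Bayesian regret is at most
\[
(J+9)\epsilon_0T+25+\frac{3\Psi d}{\epsilon_0}\log(3\kappa T)\le C\sqrt{\Psi dT}\log(\kappa T).\qedhere
\]
\end{proof}

\subsection{Quadratic losses}\label{app:quad}

We verify (a) and (b) with $\Psi=144d^{3/2}$, for the convex set of polynomials of degree at most two that satisfy Assumption~\ref{as:convex}. We use the theorem of \citet{kw}: for a linear space of continuous functions on a compact set, of dimension at most $n$, there is a probability measure $\nu$ such that $\sup|g|\le\sqrt n\,\|g\|_\nu$ for every $g$ in the space.

Let $x_0$ minimise $\bar f$ on $\K$, and let $\K_j=\{x\in\K:\bar f(x)\le\bar f_*+\epsilon_j\}$. Apply the theorem twice on $\K_j$. The functions $x\mapsto\ip{a}{x-x_0}$ give a measure $\nu_1$, with $n=d$. The polynomials of degree at most two give a measure $\nu_2$, with $n=3d^2$. Let $\pi_j$ be the equal mixture of four measures: the point mass at $x_0$, the measure $\nu_1$, its image under $x\mapsto(x+x_0)/2$, and $\nu_2$. All four are supported on $\K_j$, so (a) holds.

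For (b), let $x^*$ minimise $f$ on $\K$, and put $g=f-\bar f$ and $\Gamma=\bar f(x^*)-f_*$. Then $\epsilon_0<\Delta\le\Gamma\le1$, so there is a $j\le J$ with $\epsilon_j/2<\Gamma\le\epsilon_j$. Since $\bar f(x^*)-\bar f_*=\Gamma-\Delta$, we have $x^*\in\K_j$. Let $\eta=\|g\|_{\pi_j}$. The norm of $g$ under each of the four measures is at most $2\eta$. From $\nu_2$ we get
\[
\Gamma=|g(x^*)|\le4d\eta.
\]
Since $g$ is quadratic,
\[
\ip{\nabla g(x_0)}{x-x_0}=4g\Big(\frac{x+x_0}2\Big)-g(x)-3g(x_0).
\]
This function of $x$ has norm at most $16\eta$ under $\nu_1$, so its absolute value at $x^*$ is at most $16\sqrt d\,\eta$. By the optimality of $x_0$, $\ip{\nabla\bar f(x_0)}{x^*-x_0}\ge0$. The convexity of $f$ then gives
\[
f_*\ge f(x_0)+\ip{\nabla f(x_0)}{x^*-x_0}\ge\bar f_*-2\eta-16\sqrt d\,\eta.
\]
Thus $\Delta\le18\sqrt d\,\eta$, and $\epsilon_j\Delta\le2\Gamma\Delta\le144d^{3/2}\eta^2$. This is (b), and part (i) of the theorem follows.

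\subsection{Convex losses}\label{app:cvx}

We now verify (a) and (b) for the set of all functions satisfying Assumption~\ref{as:convex}. Take
\[
M=(C_2\kappa T)^4,\qquad \Lambda=C_3\sqrt{\log(\kappa T)}\ge1,\qquad \Psi=14\,(16d\Lambda)^2,
\]
where $C_2$ and then $C_3$ are large absolute constants. Fix a level $\epsilon=\epsilon_j$. Note that $d\Lambda/\sqrt T\le\epsilon\le2$.

\medskip
\noindent\textbf{Step 1: the distribution.} Extend each loss to $\R^d$ by $\tilde f(x)=\min_{y\in\K}\{f(y)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz, agrees with $f$ on $\K$, and is at least $f_*$. Hence $f^M=\tilde f+M\dist(\cdot,\K)$ is convex and $(M+1)$-Lipschitz, with minimum $f_*$.

Let $Z\sim\mathcal N(0,I_d)$. Choose $x_0\in\R^d$ and an invertible matrix $A$ that minimise
\[
\E\bar f^M(x_0+AZ)-\frac\epsilon d\log|\det A|.
\]
A minimiser exists: the first term grows linearly in $\|x_0\|+\|A\|_\op$, while the second is at least $-\epsilon\log\|A\|_\op$ and tends to $+\infty$ as $\det A\to0$. Put $\bar\phi(z)=\bar f^M(x_0+Az)$. The first-order conditions are
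\begin{equation}\label{eq:foc}
\E\nabla\bar\phi(Z)=0,\qquad \E[\nabla\bar\phi(Z)Z^\top]=\frac\epsilon d\,I.
\end{equation}
By convexity, $\bar\phi(z)\ge\E[\bar\phi(Z)+\ip{\nabla\bar\phi(Z)}{z-Z}]=\E\bar\phi(Z)-\epsilon$ for every $z$. Hence
\begin{equation}\label{eq:level}
\bar f_*\le\E\bar\phi(Z)\le\bar f_*+\epsilon.
\end{equation}
Let $X=x_0+AZ$, let $X'$ be its Euclidean projection onto $\K$, and let $\pi_j$ be the law of $X'$. Since $\bar f(X')\le\bar f^M(X)$, property (a) follows from~\eqref{eq:level}.

The same bound gives $\E\dist(X,\K)\le2/M$, and so $\E\|X\|\le3\kappa$. By the equivalence of Gaussian moments, $\|A\|_\op\le C\kappa$ and $\E\|X\|^3\le C\kappa^3$. By the Cauchy--Schwarz inequality, $\E\dist(X,\K)^2\le C\kappa^{3/2}M^{-1/2}$. We can therefore choose $C_2$ and $C_3$ so that
\begin{equation}\label{eq:small}
\big\{\E\dist(X,\K)^2\big\}^{1/2}\le\frac1{32\sqrt T}\le\frac\epsilon{32d\Lambda},\qquad
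(M+1)\|A\|_\op\,e^{-\Lambda^2/2}\le\frac1{4\sqrt T}\le\frac\epsilon{4d}.
\end{equation}

\medskip
\noindent\textbf{Step 2: close functions have close minima.} For a loss $f$, let $\phi(z)=f^M(x_0+Az)$ and $\eta^2=\E\{\phi(Z)-\bar\phi(Z)\}^2$. We show that
\begin{equation}\label{eq:loc}
\eta\le\frac{\epsilon}{8d\Lambda}\quad\Longrightarrow\quad f_*\ge\bar f_*-7\epsilon.
\end{equation}
For a unit vector $v$, write $Z_v=\ip{v}{Z}$ and $D_v=\ip{v}{\nabla\phi(Z)}$. Gaussian integration by parts and~\eqref{eq:foc} give
\[
|\E D_v|=|\E Z_v(\phi-\bar\phi)(Z)|\le\eta,\qquad
\Big|\E Z_vD_v-\frac\epsilon d\Big|=|\E(Z_v^2-1)(\phi-\bar\phi)(Z)|\le\sqrt2\,\eta.
\]
Under the hypothesis of~\eqref{eq:loc}, it follows that $\epsilon/(2d)\le\E Z_vD_v\le2\epsilon/d$. Summing over an orthonormal basis gives
\begin{equation}\label{eq:trace}
\E\ip{\nabla\phi(Z)}{Z}\le2\epsilon.
\end{equation}
Next, $|D_v|\le(M+1)\|A\|_\op$ and $\E|Z_v|\mathbf 1\{|Z_v|>\Lambda\}\le e^{-\Lambda^2/2}$. With~\eqref{eq:small}, this gives $\epsilon/(2d)\le\Lambda\E|D_v|+\epsilon/(4d)$. Therefore
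\begin{equation}\label{eq:spread}
\E|D_v|\ge\frac\epsilon{4d\Lambda}\ge2|\E D_v|.
\end{equation}

Write a minimiser of $\phi$ as $sv$, with $s\ge0$ and $\|v\|=1$. Let $w=1+\frac12\mathrm{sign}(D_v)\in[1/2,3/2]$. By~\eqref{eq:spread}, $\E wD_v\ge0$. Let $H=\phi(0)-\phi(Z)+\ip{\nabla\phi(Z)}{Z}$. By convexity, $H\ge0$ and
\[
f_*=\phi(sv)\ge\phi(Z)+\ip{\nabla\phi(Z)}{sv-Z}=\phi(0)-H+sD_v.
\]
Multiplying by $w/\E w\le3$ and taking expectations, we find
\[
f_*\ge\phi(0)-3\E H=3\E\phi(Z)-2\phi(0)-3\E\ip{\nabla\phi(Z)}{Z}\ge\E\phi(Z)-6\epsilon.
\]
The last inequality uses $\phi(0)\le\E\phi(Z)$ and~\eqref{eq:trace}. Finally, $\E\phi(Z)\ge\E\bar\phi(Z)-\eta\ge\bar f_*-\epsilon$. This proves~\eqref{eq:loc}.

\medskip
\noindent\textbf{Step 3: completion.} Suppose that $\Delta=\bar f_*-f_*>7\epsilon_0$. Since $\Delta\le1$, there is a $j\le J$ with $7\epsilon_j<\Delta\le14\epsilon_j$. At this level, \eqref{eq:loc} gives $\eta>\epsilon_j/(8d\Lambda)$. The penalties cancel in $f^M-\bar f^M$, so
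\[
|(f^M-\bar f^M)(X)-(f-\bar f)(X')|\le2\dist(X,\K).
\]
By~\eqref{eq:small}, $\|f-\bar f\|_{\pi_j}\ge\epsilon_j/(16d\Lambda)$, and hence $\|f-\bar f\|^2_{\pi_j}\ge\epsilon_j\Delta/\Psi$. This is (b). Proposition~\ref{prop:levels} with $\Psi=Cd^2\log(\kappa T)$ gives part (ii) of the theorem. \qed

\section{Proof of the corollaries of Section~\ref{sec:conse}}\label{app:cor}

\paragraph{Corollary~\ref{cor:sq}.} For $p=2$, the mixture used in Section~\ref{app:obl-end} consists of squares of affine functions. By Proposition~\ref{prop:red}, the losses in Theorem~\ref{th:obl}(i) have the stated form. The upper bound is Theorem~\ref{th:up}(i).

\paragraph{Corollary~\ref{cor:hinge}.} In the proofs of Theorems~\ref{th:obl}(ii) and~\ref{th:ad}, each function $h$ in the mixture is either $|l|$ or $l$, for an affine $l$ with $|l|\le\beta$ on $\B$. On $\B$ we have
\[
l=|l+\beta|-\beta=\max\{l+\beta,0\}-\beta.
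\]
Moreover $|l|=\E\max\{2sl,0\}$ for a uniform random sign $s$. These substitutions at most doubles the size of the mixture, which affects only $d_0$.

\paragraph{Corollary~\ref{cor:cvx}.} Combine Theorems~\ref{th:ad} and~\ref{th:up}(ii).

\end{document}
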